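# Limits of Class-Based Optimal Transport: A Sharp Logarithmic Threshold over All Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahbar et al. (2023) proved that optimal transport with a sum-of-norms penalty recovers $K$ classes of equal size when their separation is of order $K^{3/2}$ class radii. We determine how far any other penalty on the transport plan can improve this. For at most $K$ classes whose sizes differ by a factor of at most $\rho$, the best possible separation is $\log_2\min\{K,\rho\}+O(1)$. The lower bound needs no convexity, and it holds even if the class sizes are known and the regularization parameter is tuned to the instance. An explicit linear program succeeds at separation $\log_2\rho+5$. If the sizes are unknown and the parameter is fixed in advance, the optimal separation for $n$ points becomes $\Theta(\min\{K,\log n\})$, up to an additive constant.

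## 1. Introduction

Optimal transport (OT) is often applied to two samples that share a hidden class structure. The desired plan then connects whole classes rather than individual points, and a regularizer is added to produce it. Rahbar et al. (2023) gave the first recovery guarantee of this kind. They consider $K$ classes of equal size and radius $\omega$, with associated centers at distance at most $d$ and unassociated centers at distance at least $D$. Their sum-of-norms (SON) program returns the block-uniform plan when

$$r=\frac{D-d-2\omega}{\omega}$$

exceeds a constant multiple of $K^{3/2}$. It therefore resolves about $r^{2/3}$ classes, a number they call the *geometric threshold*.

We ask how much of this restriction is due to SON and its analysis, and how much is shared by every regularizer. For classes of arbitrary known sizes, the best geometric threshold turns out to be $\Theta(2^r)$.

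The obstruction has a short description. Halving a class can save $\omega$ per point, so breaking a class of size $m$ into singletons by repeated halving saves $\omega\log_2m$ per point. Merging the singletons again costs only about $D$ per point. We build one instance in which all these steps happen simultaneously. They turn the true plan into a permuted copy of itself, and the copy is cheaper unless $D$ is at least about $\omega\log_2m$.

**Computational benefits:** The bound is matched by a sum of $n$ sorted $\ell_1$ norms, one for each row of the plan. This gives a linear program of polynomial size whose separation requirement is within an additive $10$ of optimal whenever $\rho\le K$. In the equal-size setting of Rahbar et al., it succeeds for $r\ge\log_2K+5$ without knowing $K$, and for $r\ge5$ if $K$ is known.

**Summary of contributions:**

i. We determine the optimal separation over all regularizers up to an additive constant when the class sizes are known. We determine its order in two settings where they are unknown (Theorem 3.1).

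ii. We construct a single instance on which all permutation-invariant regularizers fail. At separation $o(\log\min\{K,\rho\})$, their error in total variation tends to one (Theorem 3.2).

iii. We give a recovery guarantee for the linear program under general costs (Theorem 3.3), and a Euclidean inequality that yields the optimal leading constant (Lemma 3.4).

### 1.1 Relation to Literature

**Regularized OT:** Class-based penalties were proposed by Courty et al. (2017). Besides Rahbar et al. (2023), the closest work is Maunu (2025), who proves exact recovery with the nuclear norm at constant separation. That result, stated for squared distances, assumes equal class sizes and that each source point is equidistant from all target points of its class. Samberg et al. (2026) bound the distance of Laplacian-regularized plans from block-constant ones when the classes are supplied as the components of a graph. Schmidt et al. (2026) reduce low-rank OT to clustering. We know of no earlier separation lower bound that covers all regularizers.

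**Clustering:** Rujeerapaiboon et al. (2019) recover clusters of known, equal size at constant separation through convex relaxations. Dunlap and Mourrat (2021) prove a negative result for one method, SON clustering.

**Techniques:** Our cycle arguments are those of revealed preference (Afriat, 1967) and cyclical monotonicity (Rockafellar, 1966), and the halving count is the merge-sort recurrence. Our row penalty is, up to a constant, the negative of the discrete layered entropy. Li (2025) studies this function, traces it to Shannon, and notes that it can replace entropy in regularized OT. It is also a sorted $\ell_1$ norm (Bogdan et al., 2015). We analyze it through level sets, as is standard for submodular penalties (Bach, 2011). Alvarez-Melis et al. (2018) use submodular costs in OT with given groups.

## 2. Problem Formulation and Layered-Entropy-Regularized Optimal Transport

### 2.1 Problem Formulation

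Logarithms are to base $2$. Each domain has $n$ points of unit mass, so the plans form the set $\mathcal B_n$ of doubly stochastic matrices. We rescale distances so that $\omega=1$.

**Definition 1.** A *class structure* $P=\{(S_\alpha,T_\alpha)\}$ consists of two partitions of $[n]$ whose parts are paired, with $|S_\alpha|=|T_\alpha|=m_\alpha$. Its *profile* is the multiset of sizes $m_\alpha$, and its *imbalance* is $m_{\max}/m_{\min}$. Its *ideal plan* $X^P$ equals $1/m_\alpha$ on $S_\alpha\times T_\alpha$ and zero elsewhere.

**Definition 2.** An *instance* consists of a class structure and points $y_i^s,y_j^t$ in a Euclidean space. The points indexed by $S_\alpha$ lie within distance $1$ of a center $\theta^s_\alpha$, and those indexed by $T_\alpha$ lie within distance $1$ of a center $\theta^t_\alpha$. The cost is $C_{ij}=\|y_i^s-y_j^t\|$. Put

$$d=\max_\alpha\|\theta_\alpha^s-\theta_\alpha^t\|,\qquad D=\min_{\alpha\ne\beta}\|\theta_\alpha^s-\theta_\beta^t\|.$$

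The instance is *$r$-separated* if $D-d-2\ge r$.

A *regularizer* is any function $\Omega:\mathcal B_n\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. For $\lambda>0$, the pair $(\Omega,\lambda)$ *recovers* an instance if $X^P$ is the unique solution of

$$\min_{X\in\mathcal B_n}\ \langle C,X\rangle+\lambda\Omega(X).\tag{2.1}$$

For a permutation $\sigma$, write $X^\sigma_{ij}=X_{\sigma(i)\sigma(j)}$. We call $\Omega$ *symmetric* if $\Omega(X^\sigma)=\Omega(X)$ for all $\sigma$ and $X$. Examples include kernel-free SON, entropy, Schatten norms and rank constraints.

**Definition 3.** Each threshold below is the infimum of the $r\ge0$ for which the stated task is possible.

- $r_{\rm known}(K,\rho)$: for each profile with at most $K$ classes and imbalance at most $\rho$, one $\Omega$ recovers all $r$-separated instances with that profile. The parameter $\lambda$ may depend on the instance.
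- $r_{\rm tuned}(K)$: for each $n$, one $\Omega$ recovers all $r$-separated instances with $n$ points and at most $K$ classes. Again $\lambda$ may depend on the instance.
- $r_{\rm fixed}(K,n)$: one pair $(\Omega,\lambda)$ recovers all $r$-separated instances with $n$ points and at most $K$ classes.

These thresholds measure whether (2.1) itself discovers the classes, as in the kernel-free case of Rahbar et al. They do not restrict post-processing, or kernels built from labels or within-domain distances. No growing lower bound could cover such kernels, since thresholding within-domain distances already reveals the classes when $r>2$.

### 2.2 Optimal Transport with Layered Entropy

Let

$$c_k=k\log k-(k-1)\log(k-1)=\int_{k-1}^k\log(et)\,dt,$$

with $0\log0=0$. This sequence is increasing, and $c_k<\log(ek)$. Let $x_{(1)}\ge\dots\ge x_{(n)}$ be the sorted entries of a nonnegative vector $x$. For an integer $1\le M\le n$, define

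$$N_M(x)=\sum_{k=1}^M(c_M-c_k)x_{(k)},\qquad \Omega_M(X)=\sum_{i=1}^nN_M(X_{i,\cdot}).\tag{2.2}$$

The weights are nonnegative and decreasing, so $\Omega_M$ is convex. The parameter $M$ is an upper bound on the class sizes, and $M=n$ is always allowed.

## 3. Main Theoretical Results

**Geometric threshold:** We first state the bounds on the three thresholds, and then the results behind them.

**Theorem 3.1.** *Let $K,n\ge2$ and $\rho\ge1$.*

1. *With known sizes,*
$$\log\min\{K,\rho\}-5\ \le\ r_{\rm known}(K,\rho)\ \le\ \min\{\log\rho+5,\ \log K+26\}.$$
2. *With unknown sizes and a tuned parameter,*
$$\log K-5\ \le\ r_{\rm tuned}(K)\ \le\ 768\log(2K)+4.$$
3. *With unknown sizes and a fixed parameter,*
$$\tfrac12\min\{K,\log n\}-4\ \le\ r_{\rm fixed}(K,n)\ \le\ \min\{7K+3,\ \log n+5\}.$$

*All upper bounds are achieved by convex regularizers.*

*Proof.* The lower bounds are proved in Appendix A. The upper bounds in terms of $\rho$ and $n$ follow from Corollary 3.5, and those in terms of $K$ are proved in Appendix C. ∎

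By part 1, the required separation grows only if the classes are both numerous and unequal. Parts 2 and 3 show that, for large $n$, tuning the single scalar $\lambda$ reduces the required separation exponentially.

**A hard instance:** The logarithmic lower bound comes from the following example.

**Theorem 3.2.** *For integers $b\ge2$, $L\ge1$ and any $r\ge0$, there is an $r$-separated instance with fewer than $2b^L$ classes and imbalance $b^L$ that has the following properties.*

1. *For every symmetric $\Omega$ and every $\lambda>0$, each solution $\hat X$ of (2.1) satisfies*
$$\frac1{2n}\sum_{i,j}|\hat X_{ij}-X^P_{ij}|\ \ge\ 1-\frac1b-\frac{r+4}{L+1}.$$
2. *If $b=2$ and $r\le L-3$, then every $\Omega$, symmetric or not, fails for all $\lambda>0$ on some re-indexing of the instance.*

*Proof.* See Appendix A.1. ∎

The instance does not depend on $\Omega$, so part 1 also covers symmetric regularizers chosen after seeing the data. If $\min\{K,\rho\}\to\infty$ and $r=o(\log\min\{K,\rho\})$, letting $b$ grow slowly makes the error tend to its largest possible value, $1$. The example is high-dimensional. Appendix A.2 shows that exact recovery needs logarithmic separation even on the real line, with half the leading constant in the lower bound.

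**Deterministic guarantee:** Our analysis of $\Omega_M$ applies to any cost matrix with the following property.

**Definition 4.** A matrix $C$ is *$(\Delta,\delta)$-adapted* to $P$, where $\Delta\ge0$, if there are numbers $p_i,q_j$ such that $\tilde C_{ij}=C_{ij}-p_i-q_j$ satisfies the following for all $\alpha$ and $i\in S_\alpha$:

(a) $\sum_{j\in T_\alpha}\tilde C_{ij}=0$;

(b) $\sum_{j\in U}\tilde C_{ij}\ge-\Delta|U|\log(m_\alpha/|U|)$ for every nonempty $U\subseteq T_\alpha$;

(c) $\tilde C_{ij}\ge\delta$ for every $j\notin T_\alpha$.

Replacing $C$ by $\tilde C$ changes the objective of (2.1) only by a constant.

**Theorem 3.3.** *Let $C$ be $(\Delta,\delta)$-adapted to $P$, and let $M\ge m_{\max}$. Then $X^P$ is the unique solution of (2.1) with $\Omega=\Omega_M$ whenever*

$$\Delta<\lambda<\frac{\delta}{\log(eM/m_{\min})}.$$

**Lemma 3.4.** *The cost of an $r$-separated instance is $(1,\ r-2\log e)$-adapted to its class structure. The numbers $p_i,q_j$ can be chosen so that also $|\tilde C_{ij}-\tilde C_{ij'}|\le3$ for $i\in S_\alpha$ and $j,j'\in T_\alpha$.*

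*Proof.* Both results are proved in Appendix B. ∎

The triangle inequality alone gives $\Delta=2\ln2$. The improvement to $\Delta=1$ is what makes the leading constants in part 1 of Theorem 3.1 agree.

**Corollary 3.5.** *Let $M\ge m_{\max}$ and $\lambda=1+1/(2\log(en))$. Then $(\Omega_M,\lambda)$ recovers every $r$-separated instance with*

$$r\ge\log(M/m_{\min})+5.$$

*Proof.* Since $M\le n$ and $3\log e<4.5$,

$$\lambda\log(eM/m_{\min})\le\log(eM/m_{\min})+\tfrac12<r-2\log e.$$

Apply Theorem 3.3 and Lemma 3.4. ∎

## 4. Algorithms

Let $\mathrm{top}_k(x)$ be the sum of the $k$ largest entries of $x$. Then

$$N_M(x)=\sum_{k<M}(c_{k+1}-c_k)\,\mathrm{top}_k(x),\qquad \mathrm{top}_k(x)=\min_t\Big\{kt+\sum_j(x_j-t)_+\Big\}.$$

Hence (2.1) with $\Omega_M$ is a linear program with $O(n^2M)$ variables and constraints.

The objective also has the finite-sum form used by the incremental scheme of Rahbar et al., with $n$ terms instead of $2n(n-1)$. The proximal operator of a sorted $\ell_1$ norm can be computed in $O(n\log n)$ time (Bogdan et al., 2015).

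## 5. Conclusion

For classes of known sizes, regularized OT can recover the ideal plan at separation $\log\min\{K,\rho\}+O(1)$, and no penalty on the plan does better. Two questions remain open. The regularizers in Appendix C, which we use when $\rho$ is much larger than $K$, have descriptions of exponential size, and we do not know a polynomial-size replacement. We also have not determined the leading constants of $r_{\rm tuned}$ and $r_{\rm fixed}$.

## A. Proofs of the Lower Bounds

Throughout this appendix the source and target points coincide, $S_\alpha=T_\alpha$, and $d=0$.

**Lemma A.1.** *Suppose that $\langle C^\sigma,X^P\rangle<\langle C,X^P\rangle$ for some permutation $\sigma$. Then every $\Omega$ fails for all $\lambda>0$ on some re-indexing of the instance.*

*Proof.* Re-indexing by $\sigma^t$ gives the cost $C_t=C^{\sigma^t}$ and the ideal plan $X_t=(X^P)^{\sigma^t}$. For every $t$,

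$$\langle C_{t+1},X_t\rangle=\langle C^\sigma,X^P\rangle<\langle C,X^P\rangle=\langle C_{t+1},X_{t+1}\rangle.$$

If $X_{t+1}$ is optimal for the cost $C_{t+1}$ and some $\lambda>0$, then $\Omega(X_{t+1})$ is finite and $\Omega(X_{t+1})<\Omega(X_t)$. This cannot hold for every $t$, because the sequence $X_t$ is periodic. ∎

### A.1 Proof of Theorem 3.2

**Construction.** There is one class for each word $a$ over $[b]$ of length $0,1,\dots,L$. Take orthonormal vectors $e_a$, and let the center of class $a$ be $\theta_a=(r+2)e_a/\sqrt2$. Then $D=r+2$.

For each $a$, take unit vectors $f_{a,1},\dots,f_{a,b}$ forming a regular simplex centered at zero. Choose these simplices in mutually orthogonal subspaces, all orthogonal to every $e_{a'}$.

Index the points by pairs $(\ell,v)$ with $0\le\ell\le L$ and $v\in[b]^L$, so that $n=(L+1)b^L$. The point $(\ell,v)$ belongs to the class $a=v_1\cdots v_\ell$ and is located at

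$$\theta_a+f_{a,v_{\ell+1}},\qquad\text{where }v_{L+1}:=1.$$

There are $1+b+\dots+b^L<2b^L$ classes, with sizes ranging from $1$ to $b^L$. Distances within a class are $0$ or $h$, and all distances between classes equal $R$, where

$$h=\sqrt{2b/(b-1)},\qquad R=\sqrt{(r+2)^2+2},\qquad 1<h\le2<R<r+3.$$

Let $O$ be the set of ordered pairs of indices at distance $h$, and let $X(O)$ be the mass that a plan $X$ puts on $O$. Every class with $\ell<L$ is split evenly among $b$ locations, so

$$X^P(O)=Lb^L(1-1/b).$$

**The shift.** Define $\sigma(\ell,v)=(\ell-1,v)$ for $\ell\ge1$, and $\sigma(0,v)=(L,v)$. For $i=(\ell,v)$ and any $j$, we claim that

$$C_{ij}-C^\sigma_{ij}\ \ge\ h\,\mathbf 1[(i,j)\in O]-R\,\mathbf 1[\ell=0].$$

If $\ell=0$, this follows from $C^\sigma_{ij}\le R$. If $\ell\ge1$ and $j$ is in the class of $i$, then $\sigma(i)$ and $\sigma(j)$ have the same location, so $C^\sigma_{ij}=0$. In the remaining case, $(i,j)\notin O$ and $C_{ij}=R\ge C^\sigma_{ij}$.

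Summing the claim against any $X\in\mathcal B_n$ gives

$$\langle C-C^\sigma,X\rangle\ge hX(O)-Rb^L.\tag{A.1}$$

**Part 1.** The plan $\hat X^{\sigma^{-1}}$ has the same finite penalty as $\hat X$, and its cost is $\langle C^\sigma,\hat X\rangle$. By optimality, the left side of (A.1) is at most zero at $\hat X$. Hence $\hat X(O)\le(r+3)b^L$. The plans $\hat X$ and $X^P$ have equal total mass, so

$$\frac1{2n}\sum_{i,j}|\hat X_{ij}-X^P_{ij}|\ge\frac{X^P(O)-\hat X(O)}n\ge\frac{L(1-1/b)-r-3}{L+1}\ge1-\frac1b-\frac{r+4}{L+1}.$$

**Part 2.** For $b=2$ and $X=X^P$, the right side of (A.1) equals $(L-R)2^L$. This is positive when $r\le L-3$, so Lemma A.1 applies. ∎

**Lower bounds in parts 1 and 2 of Theorem 3.1.** Take $b=2$ and $L=\lfloor\log\min\{K,\rho\}\rfloor-1$. If $L<3$, the claimed bound is negative. Otherwise the instance has at most $K$ classes and imbalance at most $\rho$. Re-indexing preserves the profile, so

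$$r_{\rm known}(K,\rho)\ge L-3\ge\log\min\{K,\rho\}-5.$$

Part 2 follows from $r_{\rm tuned}(K)\ge r_{\rm known}(K,K)$. ∎

### A.2 The Lower Bound for a Fixed Parameter

We use two kinds of move $P\to Q$ between partitions. Each comes with an $r$-separated instance for $P$ on the real line. In this instance the centers are at least $r+2$ apart, and all points sit at their centers unless stated otherwise.

- *Halving* splits a class of even size $m$ into two equal parts. Placing the parts at $\theta-1$ and $\theta+1$ gives $\langle C,X^P-X^Q\rangle=m$.
- *Absorption* merges a singleton into a class of size $k$. Placing their centers exactly $r+2$ apart gives $\langle C,X^P-X^Q\rangle=-2(r+2)\frac{k}{k+1}>-2(r+2)$.

Let $L=\min\{K-3,\lfloor\log n\rfloor\}$. We may assume $L\ge1$, since otherwise the claimed bound is negative. Put a class of size $2^L$ on a stack, and keep any remaining points in one idle class. Repeatedly remove the top class of the stack:

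- If it is not a singleton, halve it and push both halves.
- If it is the first singleton removed, call it the accumulator.
- If it is a later singleton, absorb it into the accumulator.

When the stack is empty, we are back at the initial partition. The stack never holds more than $L+1$ classes, so every partition visited has at most $L+3\le K$ classes. The sizes of the halved classes sum to $L2^L$, and there are $2^L-1$ absorptions.

Suppose that one pair $(\Omega,\lambda)$ recovers all the instances attached to these moves. Then all penalties along the cycle are finite, and each move satisfies

$$\lambda\big(\Omega(X^Q)-\Omega(X^P)\big)\ge\langle C,X^P-X^Q\rangle.$$

Summing around the cycle gives $0>2^L\big(L-2(r+2)\big)$. Therefore

$$r>L/2-2\ge\tfrac12\min\{K,\log n\}-4.\qquad∎$$

**Known sizes on the line.** Place the moves of this cycle side by side and far apart, giving each move its own copy of the classes that it changes. Let $P$ consist of all classes consumed by the moves, and $Q$ of all classes produced. There are fewer than $3\cdot2^L$ classes in $P$, and its imbalance is $2^L$.

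Since the moves form a cycle, $P$ and $Q$ have the same profile. Thus $X^Q=(X^P)^{\sigma^{-1}}$ for some permutation $\sigma$. The sum above gives $\langle C,X^Q\rangle<\langle C,X^P\rangle$ whenever $r\le L/2-2$. By Lemma A.1, no regularizer succeeds at that separation, even with known sizes and tuned $\lambda$.

## B. Proofs for the Layered-Entropy Program

### B.1 Proof of Theorem 3.3

We show that each row of $X^P$ uniquely minimizes its part of the objective with cost $\tilde C$. Fix $i\in S_\alpha$ and write $m=m_\alpha$. Let

$$F(k)=\sum_{l\le k}c_{\min\{l,M\}}.$$

Then $F(k)=k\log k$ for $k\le M$, and every increment of $F$ is at most $\log(eM)$.

For a probability vector $x$, put $U_h=\{j:x_j>h\}$. We have

$$x=\int_0^\infty\mathbf 1_{U_h}\,dh,\qquad \int_0^\infty|U_h|\,dh=1,\qquad N_M(x)=c_M-\int_0^\infty F(|U_h|)\,dh.$$

Consequently,

$$\sum_j\tilde C_{ij}x_j+\lambda N_M(x)=\lambda(c_M-\log m)+\int_0^\infty J(U_h)\,dh,\tag{B.1}$$

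where

$$J(U)=\sum_{j\in U}\tilde C_{ij}-\lambda F(|U|)+\lambda|U|\log m.$$

Clearly $J(\emptyset)=0$, and $J(T_\alpha)=0$ by (a). For any other $U$, let $u=|U\cap T_\alpha|$ and $v=|U\setminus T_\alpha|$. Since $u\le M$, we have $F(u+v)\le u\log u+v\log(eM)$. Conditions (b) and (c) now give

$$J(U)\ge(\lambda-\Delta)\,u\log\frac mu+v\Big(\delta-\lambda\log\frac{eM}m\Big),$$

where the first term is zero if $u=0$. Either $v>0$ or $0<u<m$, so $J(U)>0$.

Thus (B.1) is minimal exactly when every nonempty level set of $x$ equals $T_\alpha$, that is, when $x$ is uniform on $T_\alpha$. These rows form the feasible plan $X^P$. ∎

### B.2 Proof of Lemma 3.4

Let $\kappa=\log e-1$, and note that $0<\kappa<1/2$. Let $\bar y_\alpha$ be the mean of the target points of class $\alpha$. For $i\in S_\alpha$ and $j\in T_\alpha$, set

$$p_i=\frac1{m_\alpha}\sum_{j'\in T_\alpha}C_{ij'},\qquad q_j=-\kappa\,\langle y_j^t-\bar y_\alpha,\ \bar y_\alpha-\theta_\alpha^t\rangle.$$

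The $q_j$ sum to zero on each class, which gives (a). We have $p_i\le d+2$ and $|q_j|\le2\kappa$. For unassociated $i$ and $j$, it follows that

$$\tilde C_{ij}\ge(D-2)-(d+2)-2\kappa\ge r-2\log e,$$

which is (c). Within a class, $|\tilde C_{ij}-\tilde C_{ij'}|\le(1+\kappa)\|y^t_j-y^t_{j'}\|<3$.

It remains to prove (b) for a nonempty proper subset $U$ of $T_\alpha$. Translate so that $\theta^t_\alpha=0$, and write

$$x=y_i^s,\qquad s=|U|/m_\alpha,\qquad t=1-s,\qquad f(y)=\|x-y\|+\kappa\langle y,\bar y_\alpha\rangle.$$

On $T_\alpha$, the entry $\tilde C_{ij}$ equals $f(y_j^t)$ minus the average of $f$. Let $A$ be the average of $f$ over $T_\alpha\setminus U$ minus its average over $U$. The average of $\tilde C_{ij}$ over $U$ is then $-tA$, so we must show that

$$A\le\psi(t):=\frac1t\log\frac1{1-t}=(1+\kappa)\sum_{k\ge0}\frac{t^k}{k+1}.$$

The function $\psi$ is increasing and convex, with $\psi(0)=1+\kappa$, $\psi(\frac12)=2$ and $\psi'(\frac12)=4\kappa$. Therefore

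$$\psi(t)\ge\max\{1+\kappa,\ 2+4\kappa(t-\tfrac12)\}.\tag{B.2}$$

Let $u$ and $v$ be the means of the target points in $U$ and in $T_\alpha\setminus U$, respectively. Put $a=\|u\|\le1$ and $z=-\langle u,v\rangle\in[-a,a]$.

By convexity, the average of $\|x-y\|$ over $U$ is at least $\|x-u\|$. The average of $\|y-u\|^2$ over the complement is at most $1+a^2+2z$. By the triangle and Cauchy–Schwarz inequalities, the average of $\|x-y\|$ over the complement is therefore at most $\|x-u\|+\sqrt{1+a^2+2z}$. Finally, $\bar y_\alpha=su+tv$ and $\|v\|\le1$ give

$$\langle v-u,\bar y_\alpha\rangle\le t-sa^2+(t-s)z.$$

Together, these estimates yield

$$A\le\sqrt{1+a^2+2z}+\kappa\big(t-sa^2+(t-s)z\big).$$

The derivative of the right side with respect to $z$ is at least $\frac12-\kappa>0$ on $(-a,a)$. Setting $z=a$ and $w=1+a\le2$, we obtain

$$A\le w(1+\kappa-\kappa sw).$$

If $4\kappa s\le1+\kappa$, this quadratic is increasing for $w\le2$, so $A\le2+4\kappa(t-\frac12)$. Otherwise its maximum over all $w$ is $(1+\kappa)^2/(4\kappa s)<1+\kappa$. In both cases (B.2) gives $A\le\psi(t)$. ∎

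## C. Proofs of the Upper Bounds in Terms of $K$

### C.1 Comparing Two Class Structures

Given a family $\mathcal Q$ of class structures on $[n]$ and a function $\phi:\mathcal Q\to\mathbb R$, define

$$\Omega(X)=\min\Big\{\sum_{Q\in\mathcal Q}t_Q\phi(Q):\ t_Q\ge0,\ \sum_Qt_Q=1,\ \sum_Qt_QX^Q=X\Big\},$$

with value $+\infty$ if there is no such representation. This regularizer is convex.

Fix an $r$-separated instance whose structure $P\in\mathcal Q$ has at most $K$ classes. Take $\tilde C$ and $\delta=r-2\log e$ from Lemma 3.4. Since $\langle\tilde C,X^P\rangle=0$, the instance is recovered provided that

$$\langle\tilde C,X^Q\rangle+\lambda\big(\phi(Q)-\phi(P)\big)>0\qquad\text{for all }Q\in\mathcal Q\setminus\{P\}.\tag{C.1}$$

Fix such a $Q=\{(S'_\beta,T'_\beta)\}$. We call its classes *blocks* and denote their sizes by $s_\beta$. Put

$$u_{\alpha\beta}=|S_\alpha\cap S'_\beta|,\qquad v_{\alpha\beta}=|T_\alpha\cap T'_\beta|,\qquad w_{\alpha\beta}=\frac{u_{\alpha\beta}v_{\alpha\beta}}{s_\beta}\le v_{\alpha\beta}.$$

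Thus $w_{\alpha\beta}$ is the mass that block $\beta$ places in $S_\alpha\times T_\alpha$. The mass sent between unassociated classes is

$$\mu=\sum_\alpha\mu_\alpha,\qquad\text{where }\ \mu_\alpha=m_\alpha-\sum_\beta w_{\alpha\beta}=\sum_\beta(v_{\alpha\beta}-w_{\alpha\beta}).$$

Call the nonempty sets $T_\alpha\cap T'_\beta$ *pieces*. Sums of terms weighted by $w_{\alpha\beta}$ run over pieces. In each class, select one largest piece and call the others *minor*. A minor piece has $v_{\alpha\beta}\le m_\alpha/2$. Let $E_\alpha$ be the total size of the minor pieces of class $\alpha$, and let $E=\sum_\alpha E_\alpha$.

If $\mu=0$, every block lies inside a class. Since $Q\ne P$, the numbers $\mu$ and $E$ cannot both vanish.

**Cost bounds.** Let $G_\alpha=-\sum_{(i,j)\in S_\alpha\times T_\alpha}\tilde C_{ij}X^Q_{ij}$ be the saving inside class $\alpha$. Then

$$\langle\tilde C,X^Q\rangle\ge\delta\mu-\sum_\alpha G_\alpha,\qquad G_\alpha\le\sum_\beta w_{\alpha\beta}\log\frac{m_\alpha}{v_{\alpha\beta}},\qquad G_\alpha\le6E_\alpha.\tag{C.2}$$

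The first two inequalities follow from (c) and (b). For the third, recall that on $T_\alpha$ each row $i\in S_\alpha$ of $\tilde C$ has mean zero and varies by at most $3$. Its average over a piece is therefore at least $-3(1-v_{\alpha\beta}/m_\alpha)$, which gives

$$G_\alpha\le3\sum_\beta v_{\alpha\beta}(1-v_{\alpha\beta}/m_\alpha).$$

The largest piece contributes at most $E_\alpha$ to this sum, and so do the minor pieces together.

**Lemma C.1.** *Let $g:(0,\infty)\to[0,\infty)$ be nonincreasing, with $sg(s)$ nondecreasing. If $\sum_\beta s_\beta g(s_\beta)\le\sum_\alpha m_\alpha g(m_\alpha)$, then*

$$\sum_{\alpha,\beta}w_{\alpha\beta}\big(g(v_{\alpha\beta})-g(m_\alpha)\big)\le\sum_{\alpha:\,\mu_\alpha>0}\mu_\alpha g(\mu_\alpha),$$

*and every term on the left is nonnegative.*

*Proof.* Since $v_{\alpha\beta}\le s_\beta$, we have $w_{\alpha\beta}g(v_{\alpha\beta})\le u_{\alpha\beta}g(s_\beta)$. Summing gives

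$$\sum_{\alpha,\beta}w_{\alpha\beta}g(v_{\alpha\beta})\le\sum_\beta s_\beta g(s_\beta)\le\sum_\alpha\Big(\mu_\alpha+\sum_\beta w_{\alpha\beta}\Big)g(m_\alpha).$$

Both claims follow because $\mu_\alpha\le m_\alpha$, $v_{\alpha\beta}\le m_\alpha$ and $g$ is nonincreasing. ∎

### C.2 Known Sizes

Let $\mathcal Q$ consist of all structures with the given profile, and let $\phi=0$. The hypothesis on the sums in Lemma C.1 then holds with equality. Also $\mu>0$, because a proper refinement of $P$ has more classes than $P$. Call a class *small* if $m_\alpha\le8\mu$, and *large* otherwise.

**Small classes.** Take $g(s)=\log(8e\mu/s)$ for $s\le8\mu$, and $g(s)=(8\mu/s)\log e$ for $s>8\mu$. This function satisfies the conditions of Lemma C.1. By that lemma and (C.2),

$$\sum_{\alpha\text{ small}}G_\alpha\le\sum_{\alpha:\,\mu_\alpha>0}\mu_\alpha\log\frac{8e\mu}{\mu_\alpha}\le\mu\log(8eK).$$

The last step uses that the distribution $(\mu_\alpha/\mu)_\alpha$ has entropy at most $\log K$.

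**Large classes.** Take $g(s)=\min\{1,4\mu/s\}$, for which the right side in Lemma C.1 equals $\mu$. Consider a minor piece of a large class. If $v_{\alpha\beta}>4\mu$, then

$$w_{\alpha\beta}\ge v_{\alpha\beta}-\mu>\tfrac34v_{\alpha\beta},\qquad g(v_{\alpha\beta})-g(m_\alpha)\ge\frac{2\mu}{v_{\alpha\beta}}.$$

Its term alone would exceed $\mu$, which is impossible. So every such piece has $g(v_{\alpha\beta})=1$, while $g(m_\alpha)<\frac12$.

By the lemma, the $w_{\alpha\beta}$ of these pieces sum to at most $2\mu$. Their sizes $v_{\alpha\beta}$ therefore sum to at most $3\mu$, and (C.2) gives $\sum_{\alpha\text{ large}}G_\alpha\le18\mu$.

Combining the two estimates,

$$\langle\tilde C,X^Q\rangle\ge\mu\,(r-\log K-21-3\log e).$$

This is positive for $r\ge\log K+26$, so (C.1) holds. ∎

### C.3 Unknown Sizes, Tuned Parameter

Let $\mathcal Q$ contain all structures on $[n]$, and assume $r\ge768\log(2K)+4$. Put

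$$\varepsilon=\frac1{\log(2K)}\le\frac12,\qquad \Phi(Q)=\sum_\beta s_\beta^{1-\varepsilon}.$$

List the distinct values of $\Phi$ in increasing order, and let $k(Q)$ be the position of $\Phi(Q)$ in this list. Set

$$\phi(Q)=(14n^2)^{k(Q)},\qquad\lambda=\frac1{2n\,\phi(P)}.$$

**Case $\Phi(Q)>\Phi(P)$.** By (C.2), $\langle\tilde C,X^Q\rangle\ge-6n$. The left side of (C.1) is thus at least $-6n+(14n^2-1)/(2n)>0$.

**Case $\Phi(Q)\le\Phi(P)$.** We first show that $E\le128\mu/\varepsilon$, for which we may assume $E>2\mu$. Apply Lemma C.1 with $g(s)=s^{-\varepsilon}$. Each minor piece satisfies

$$g(v_{\alpha\beta})-g(m_\alpha)\ge(1-2^{-\varepsilon})\,v_{\alpha\beta}^{-\varepsilon}\ge\tfrac\varepsilon2E^{-\varepsilon}.$$

The $w_{\alpha\beta}$ of the minor pieces sum to at least $E-\mu>E/2$. Hence

$$\tfrac\varepsilon4E^{1-\varepsilon}\le\sum_\alpha\mu_\alpha^{1-\varepsilon}\le K^\varepsilon\mu^{1-\varepsilon}\le2\mu^{1-\varepsilon}.$$

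For $0<\varepsilon\le\frac12$, we have $1/(1-\varepsilon)\le1+2\varepsilon$ and $(8/\varepsilon)^{2\varepsilon}\le16$. Therefore

$$E\le(8/\varepsilon)^{1/(1-\varepsilon)}\mu\le128\mu/\varepsilon.$$

In particular $\mu>0$. Every nonzero entry of $X^Q$ is at least $1/n$, so $\mu\ge1/n$. Now (C.2) gives

$$\langle\tilde C,X^Q\rangle\ge(\delta-768/\varepsilon)\mu\ge1/n.$$

Since $\lambda(\phi(Q)-\phi(P))>-1/(2n)$, condition (C.1) holds in this case too. ∎

### C.4 Unknown Sizes, Fixed Parameter

Let $\mathcal Q$ contain all structures on $[n]$ with at most $K$ classes. Set $\lambda=7$ and

$$\phi(Q)=\min_\iota\sum_\beta\iota(\beta)s_\beta,$$

where $\iota$ ranges over the injective labelings of the blocks by elements of $[K]$. We claim that

$$\phi(P)\le\phi(Q)-E+K\mu.\tag{C.3}$$

Fix an optimal labeling of $Q$. Assign each block $\beta$ to a class $\alpha(\beta)$ that maximizes $v_{\alpha\beta}$, and call the columns in $T'_\beta\setminus T_{\alpha(\beta)}$ *stray*. Since $\sum_\alpha w_{\alpha\beta}\le\max_\alpha v_{\alpha\beta}$, there are at most $\mu$ stray columns.

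For each class that has assigned blocks, let its *representative* be the assigned block with the smallest label, and give the class that label. Give the remaining classes distinct labels not yet used for classes. This is an injective labeling of $P$.

Now change the label of each column from that of its block to that of its class. Columns of $T_\alpha$ in the representative of $\alpha$ keep their labels, and $T_\alpha$ has at least $E_\alpha$ other columns. The label of each of these drops by at least $1$ if the column is not stray, and rises by at most $K-1$ if it is. Summing over columns proves (C.3).

By (C.2) and (C.3), the left side of (C.1) is at least

$$\delta\mu-6E+7(E-K\mu)=(\delta-7K)\mu+E.$$

For $r\ge7K+3$ we have $\delta>7K$. Since $\mu$ and $E$ are not both zero, this expression is positive, which completes the proof of Theorem 3.1. ∎
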